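\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Exact Value of a Gradient Compensation:\\
Optimal Use of an Inexact Model in Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a cost on $\R^n$ that satisfies the
Polyak--{\L}ojasiewicz condition with constant $\mu$ and is the sum of a known,
possibly nonconvex model and a black-box $L_r$-smooth residual. Li and Han
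bounded the progress of model-based descent between two gradient compensations,
assuming that line search succeeds. We remove this assumption and determine the
best possible progress exactly. With $\theta=L_r/\mu$, the optimal factor by
which one compensation reduces a bound on the suboptimality is
$\exp(-\int_0^\infty(1+v+\theta^2v^2)^{-1}dv)$, for every $\theta>0$ and
$n\ge2$. We then compare the resulting algorithm with all randomized algorithms.
Its number of function evaluations is optimal up to an absolute constant
whenever $\theta\le n/\log(2n)$. As the modeling error tends to zero, it is
optimal with the exact leading constant in every dimension.
\end{abstract}

\section{Introduction}

A feedback policy can be improved by experiments on the plant or by computations
on a model. Experiments report the true cost, but they are expensive, and a
single gradient with respect to $n$ parameters takes about $n$ of them.
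Computations on a model are cheap, but they lead to the wrong policy when the
model is inexact.

Li and Han~\cite{lihan} combined the two by writing the cost as $f=\hat f+r$,
with a known model $\hat f$ and an $L_r$-smooth residual $r$. Their algorithm
measures $\nabla r$ once, adds this \emph{compensation} to $\nabla\hat f$, and
descends until a new measurement is needed. Their main result gives a geometric
decrease of the suboptimality over a number of steps that grows like
$\log(1/L_r)$. It supposes that line search succeeds at every step and that
successive compensated gradients have comparable norms. It leaves open how much
progress a compensation can guarantee, and whether another algorithm could use
fewer experiments.

In this paper, we address both questions. Let $\mu$ be the
Polyak--{\L}ojasiewicz (PL) constant of $f$, and define
\begin{equation}\label{eq:rho}
 \theta\triangleq\frac{L_r}{\mu},\qquad
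 \rho=\rho(\theta)\triangleq
 \exp\left(-\int_0^\infty\frac{dv}{1+v+\theta^2v^2}\right).
\end{equation}
We show that one compensation achieves any reduction factor larger than $\rho$,
with neither of the two extra hypotheses and with no evaluation of $f$ during the
descent (Theorem~\ref{thm:upper}). For $n\ge2$, no method based on one
compensation guarantees a factor smaller than $\rho$
(Theorem~\ref{thm:exact}). We also show that, for $\theta\le n/\log(2n)$, the
optimal number of evaluations for relative accuracy $\eps$ is
$\Theta(n\lceil\log(1/\eps)/\log(1+1/\theta)\rceil)$. For accurate models and
high accuracy, it is asymptotic to $(n+1)\log(1/\eps)/(2\log(1/\theta))$
(Theorem~\ref{thm:eval}).

\paragraph{Related work}
Qu et al.~\cite{qu} used a model to initialize model-free policy search, and
Abbeel et al.~\cite{abbeel} corrected a model with observed trajectories. The
compensated gradient used here is that of~\cite{lihan}. Surrogates with a smooth
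error were also analyzed by Mairal~\cite{mairal}, Chayti and
Karimireddy~\cite{aux}, and Woodworth et al.~\cite{proxy}, who showed that the
smoothness of the error can replace that of the objective in convergence rates.
Chayti et al.~\cite{piso} obtained such rates for finding stationary points from
noisy function values. We do not claim this replacement as new. Our contribution
is the exact factor and the matching lower bounds.

The closest exact results concern the proximal gradient method, which also uses
one gradient of $r$ per step. Its convergence under PL-type conditions was studied
in~\cite{karimi,kong}. The exact worst-case factor found recently
in~\cite{exactprox}, specialized to an $L_r$-smooth residual and step size
$1/L_r$, is $(2\theta/(1+2\theta))^2$. Our factor is strictly smaller for every
$\theta$. It is four times smaller as $\theta\to0$, and its logarithm is $\pi/2$
times as large as $\theta\to\infty$. Moreover, it is optimal over all update
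rules, whereas the factor in~\cite{exactprox} describes one method.

Among lower bounds, Yue et al.~\cite{yue} proved that gradient descent has the
optimal order of gradient complexity on ill-conditioned PL functions in high
dimension. For exact function values, Wu et al.~\cite{wu} gave deterministic
bounds for strongly convex functions that leave the logarithmic dependence on
accuracy open. Xia and Yuan~\cite{xia} gave randomized bounds, linear in $n$, for
finding stationary points. The proof of Theorem~\ref{thm:eval} borrows several
ideas. One-dimensional multiscale constructions appear in~\cite{dorn}
and~\cite[Appendix~A.3]{alldim}, and the latter uses nested tilts of a quadratic.
Nesting with first-entry times and stagewise simulation appear in~\cite{xia}, and
our chain is modeled on that of Carmon et al.~\cite{carmon}. We add a tilt that
costs the full $n+1$ evaluations per scale, and a chain that can be nested while
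preserving a global PL-condition.

\section{Background: Policy optimization with an inexact model}

The motivating problem of~\cite{qu,lihan} has dynamics
$x_{t+1}=Ax_t+Bu_t+h(x_t,u_t)$, where $A$ and $B$ are known and $h$ is a small
unknown nonlinearity. One seeks a gain $K$ for which the policy $u_t=-Kx_t$
minimizes an expected quadratic cost $C(K)$. Setting $h=0$ gives a model cost
$\hat C$ with an explicit gradient, whereas evaluating $C$ requires running the
plant. The residual is $C-\hat C$.

For this problem, the assumptions below can be expected only near an optimal
gain. Theorem~\ref{thm:upper} uses them only on an explicit ball around the
current iterate. Our lower bounds concern the general composite problem, and we do
not claim that the hard instances are control costs.

\section{Proposed framework}

\subsection{The composite optimization problem}

We minimize $f=\hat f+r$ over $\R^n$ from a given point $x^{(0)}$, and we write
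$L=L_r>0$. Norms are Euclidean, and $B(x,a)$ denotes an open ball.

\begin{assumption}\label{as:pl}
The function $f$ has a minimum value $f^\star$, the initial point satisfies
$f(x^{(0)})-f^\star\le\Delta$, and $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$ for
all $x$.
\end{assumption}

\begin{assumption}\label{as:r}
The residual $r$ is $L$-smooth, meaning that its gradient is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:oracle}
The model $\hat f$ is continuously differentiable. The model and the positive
numbers $\mu,L,\Delta$ are known, and computation with them is free. Each exact
value of $f$ costs one evaluation.
\end{assumption}

This is the setting of~\cite{lihan} with two differences. We use $\mu$ and
$\Delta$ as inputs, and we account for the error of finite differences instead of
assuming that $n$ evaluations give an exact gradient.

\subsection{Gradient compensation with a prescribed path length}

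Algorithm~\ref{alg} describes one cycle, and the method repeats it. As
in~\cite{lihan}, a cycle has a \emph{model-free regime}, which measures a
compensation $\delta$, and a \emph{model-based regime}, which follows
$\tilde g=\nabla\hat f+\delta$. Our model-based regime ends after a prescribed
distance has been traveled. The tolerance $\gamma>0$ is any number with
$\bar\rho\triangleq(1+\gamma)^2\rho<1$.

\begin{algorithm}[ht]
\caption{One compensation cycle}\label{alg}
\begin{algorithmic}[1]
\Require a point $x$ and a bound $\Delta\ge f(x)-f^\star$
\State $R\gets\sqrt{2\Delta/\mu}$, \quad $s_0\gets\gamma R$, \quad
 $s_{\max}\gets(1+\gamma)R\sqrt\rho/\theta$
\State Choose $t\in(0,s_0/\sqrt n]$ and set
 $\delta_i\gets(r(x+te_i)-r(x))/t$ for $i=1,\dots,n$.
\State Choose an integer $N$ so large that, with $\eta=(s_{\max}-s_0)/N$, we have
 $\|\nabla\hat f(y)-\nabla\hat f(y')\|\le Ls_0/2$ for all
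 $y,y'\in B(x,s_{\max})$ with $\|y-y'\|\le\eta$.
\State $\tilde g\gets\nabla\hat f+\delta$, \quad $x_1\gets x$
\For{$j=1,\dots,N$}
 \State \textbf{if} $\tilde g(x_j)=0$ \textbf{then return}
 $(x_j,\bar\rho\Delta)$
 \State $x_{j+1}\gets x_j-\eta\,\tilde g(x_j)/\|\tilde g(x_j)\|$
\EndFor
\State \Return $(x_{N+1},\bar\rho\Delta)$
\end{algorithmic}
\end{algorithm}

Only line~2 evaluates $f$, and it does so $n+1$ times. We will see that
$s_0<s_{\max}\le(1+\gamma)R$. The integer $N$ exists by uniform continuity. If
$\hat f$ is $\hat L$-smooth, any $N>2(1+\gamma)\hat L/(\gamma L)$ will do.

\section{Main result}

\subsection{Sufficient decrease without line search}

We bound the rate of decrease along $-\tilde g$ in terms of the true gradient,
because that is the quantity the PL-condition controls. The following elementary
angle estimate does this without loss.

\begin{proposition}\label{prop:angle}
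If $\|p-g\|\le e<\|p\|$, then $g\ne0$ and
$\ip{p}{g}/\|g\|\ge\sqrt{\|p\|^2-e^2}$.
\end{proposition}

\begin{proof}
Clearly $g\ne0$. Expanding $\|p-g\|^2\le e^2$ gives
$2\ip pg\ge\|g\|^2+(\|p\|^2-e^2)\ge2\|g\|\sqrt{\|p\|^2-e^2}$.
\end{proof}

\subsection{Progress in the model-based regime}

After a path of length $s$, an exact compensation is wrong by at most $Ls$.
Proposition~\ref{prop:angle} therefore leads to the following differential
equation for the worst-case suboptimality.

\begin{proposition}\label{prop:profile}
Let $\Delta>0$, $R=\sqrt{2\Delta/\mu}$, and $s^\star=R\sqrt\rho/\theta$. There is
a $C^1$ function $\Phi$ on $[0,s^\star]$ such that
\begin{equation}\label{eq:ode}
 \Phi'(s)=-\sqrt{2\mu\Phi(s)-L^2s^2},\qquad \Phi(0)=\Delta,\qquad
 \Phi(s^\star)=\frac{(Ls^\star)^2}{2\mu}=\rho\Delta .
\end{equation}
It satisfies $\sqrt{2\Phi(s)/\mu}\ge R-s$. Moreover,
\begin{equation}\label{eq:bounds}
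 \Big(\frac{\theta}{1+\theta}\Big)^2\le\rho\le\theta^2,\qquad
 \rho<\Big(\frac{2\theta}{1+2\theta}\Big)^2 .
\end{equation}
\end{proposition}

\begin{proof}
Consider the damped oscillator
\[
 \ddot s+\mu\dot s+L^2s=0,\qquad s(0)=0,\qquad \dot s(0)=\mu R .
\]
Differentiation shows that $I=\dot s^2+\mu s\dot s+L^2s^2$ obeys $\dot I=-\mu I$.
Let $[0,t^\star)$ be the maximal interval on which $\dot s>0$. On this interval,
$v=\mu s/\dot s$ satisfies $v(0)=0$ and $\dot v=\mu(1+v+\theta^2v^2)$. By
\eqref{eq:rho}, the solution of this equation blows up at time
$\mu^{-1}\log(1/\rho)$. Hence $t^\star$ is finite. Since
$\dot s(t^\star)=0<s(t^\star)$, it equals the blow-up time. Therefore
$L^2s(t^\star)^2=I(t^\star)=\rho\mu^2R^2$, that is, $s(t^\star)=s^\star$.

Define $\Phi(s(t))=(\dot s^2+L^2s^2)/(2\mu)$. The time derivative of the
right-hand side is $-\dot s^2$. Thus $\Phi'=-\dot s$, which
proves~\eqref{eq:ode}. By~\eqref{eq:ode}, the derivative of $\sqrt{2\Phi/\mu}$ is
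at least $-1$, so $\sqrt{2\Phi(s)/\mu}\ge R-s$. At $s^\star$, this reads
$\sqrt\rho\ge1-\sqrt\rho/\theta$, the first bound in~\eqref{eq:bounds}. The
quantity $\dot s+\mu s$ decreases on $[0,t^\star]$, so $s^\star\le R$ and
$\rho\le\theta^2$. This also gives the last bound when $\theta<1/2$. When
$\theta\ge1/2$,
\[
 \log\frac1\rho>\int_0^\infty\frac{dv}{(1+\theta v)(1+(\theta+\frac12)v)}
 =2\log\Big(1+\frac1{2\theta}\Big).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:pl}--\ref{as:oracle} hold and
$f(x)-f^\star\le\Delta$. Then Algorithm~\ref{alg} uses $n+1$ evaluations and
returns a point $x_+$ with
\[
 f(x_+)-f^\star\le(1+\gamma)^2\rho(\theta)\,\Delta .
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:profile} with $(1+\gamma)^2\Delta$ in place of
$\Delta$. Then $s^\star=s_{\max}$, $\Phi(s_{\max})=\bar\rho\Delta$, and
$\sqrt{2\Phi(s)/\mu}\ge R+s_0-s$. Since $\bar\rho<1$, the last inequality at
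$s_{\max}$ gives $s_{\max}>s_0$. At $s_0$, it gives $\Phi(s_0)\ge\Delta$.

Let $y(s)$ be the polygonal path through the iterates, parametrized by arc length
with $y(s_0)=x$, and put $F(s)=f(y(s))-f^\star$. Smoothness of $r$ gives
$\|\delta-\nabla r(x)\|\le\sqrt nLt/2\le Ls_0/2$. On the segment that starts at
$x_j$, we obtain
\begin{align*}
 \|\nabla f(y(s))-\tilde g(x_j)\|
 &\le\|\nabla\hat f(y(s))-\nabla\hat f(x_j)\|
   +\|\nabla r(y(s))-\nabla r(x)\|+\|\nabla r(x)-\delta\|\\
 &\le Ls_0/2+L(s-s_0)+Ls_0/2=Ls .
\end{align*}
Wherever $F(s)>\Phi(s)$, we have $\|\nabla f(y(s))\|^2\ge2\mu F(s)>L^2s^2$. Except
at the finitely many vertices, Proposition~\ref{prop:angle} then yields
\[
 F'(s)\le-\sqrt{2\mu F(s)-L^2s^2}<\Phi'(s).
\]
Thus $F-\Phi$ is nonpositive at $s_0$ and decreases wherever it is positive. It
follows that $F\le\Phi$ along the path, which proves the claim if all $N$ steps
are taken. If the algorithm returns early, then $\tilde g(x_j)=0$ and
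$\|\nabla f(x_j)\|\le Ls_{\max}$. The PL-condition gives
$f(x_j)-f^\star\le(Ls_{\max})^2/(2\mu)=\bar\rho\Delta$.
\end{proof}

The guarantee depends on the problem only through $\theta$. The curvature of the
model affects the number of free steps, but not the progress made.

\subsection{Optimality of the progress}

We now show that $\rho$ cannot be improved, even with unlimited computation on
the model. The next example identifies the worst residual.

\begin{example}
The residuals $\pm Lz_1z_2$ on $\R^2$ have the same value and gradient at the
origin, and both vanish on the $z_1$-axis. At $(s,0)$, their gradients are
$(0,\pm Ls)$. The error thus has the largest permitted size and is orthogonal to
a path along the axis. This is the equality case of
Proposition~\ref{prop:angle}.
\end{example}

The difficulty is to find one model for which both objectives satisfy the
PL-condition everywhere. We first do so on a trapezoid, and then extend the model
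by a quadratic penalty.

\begin{proposition}\label{prop:wall}
Let $\mathcal P\subset\R^2$ be compact and convex. Let $g$ have a Lipschitz
gradient on $\R^2$ and be nonnegative on a neighborhood of $\mathcal P$. Suppose
\begin{equation}\label{eq:normal}
 \|\nabla g(z)+\nu\|^2\ge2\mu g(z)
\end{equation}
for every $z\in\mathcal P$ and every $\nu$ in the outward normal cone of
$\mathcal P$ at $z$. Then, for each $\mu'\in(0,\mu)$ and all large $\Lambda$, the
function $g_\Lambda=g+\frac\Lambda2\dist(\cdot,\mathcal P)^2$ satisfies
$g_\Lambda\ge0$ and $\|\nabla g_\Lambda\|^2\ge2\mu'g_\Lambda$ on $\R^2$.
\end{proposition}

\begin{proof}
Since $|g|$ grows at most quadratically, $g_{\Lambda_0}\ge0$ for some
$\Lambda_0$. A nonnegative $M$-smooth function $k$ satisfies
$\|\nabla k\|^2\le2Mk$. Applying this to $g_{\Lambda_0}$ gives
$\|\nabla g\|^2=O(g)$ on $\mathcal P$. The implied constants in this proof depend
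only on $g$, $\mathcal P$, and $\mu$.

Let $z$ be the projection of a point $y$ onto $\mathcal P$. Put $d=\|y-z\|$ and
$G=\|\nabla g(z)+\Lambda(y-z)\|$. By~\eqref{eq:normal}, $g(z)\le G^2/(2\mu)$.
Hence $\|\nabla g(z)\|=O(G)$ and $d=O(G/\Lambda)$. Consequently,
\begin{align*}
 \|\nabla g_\Lambda(y)\|&\ge G-O(d)\ge(1-O(1/\Lambda))\,G,\\
 g_\Lambda(y)&\le g(z)+d\|\nabla g(z)\|+O(\Lambda d^2)
 \le(1+O(1/\Lambda))\,G^2/(2\mu).\qedhere
\end{align*}
\end{proof}

From now on, $\Psi$ is a fixed nondecreasing $C^\infty$ function equal to $0$ on
$(-\infty,1]$ and to $1$ on $[2,\infty)$, and $\psi=1-\Psi$.

\begin{theorem}\label{thm:exact}
Let $n\ge2$, let $\mu,L,\Delta>0$, and let $\rho'<\rho(L/\mu)$. There are a model
$\hat f$ with Lipschitz gradient, a point $x^{(0)}$, and a function $q$ vanishing
near $x^{(0)}$ such that both $f_\pm=\hat f\pm q$ satisfy
Assumptions~\ref{as:pl}--\ref{as:oracle} with $f_\pm^\star=0$, and
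\[
 \tfrac12\big(f_+(x)+f_-(x)\big)\ge\rho'\Delta\qquad\text{for all }x\in\R^n .
\]
Hence every randomized rule that chooses a point from the model, $f(x^{(0)})$,
and $\nabla f(x^{(0)})$ has expected suboptimality at least $\rho'\Delta$ on one
of the two instances.
\end{theorem}

\begin{proof}
The last assertion follows from the first, because the rule receives the same
data on both instances. It suffices to treat $n=2$, since we can add
$\frac\mu2\sum_{i\ge3}x_i^2$ to the model. It also suffices to obtain PL and
smoothness constants arbitrarily close to $\mu$ and $L$. Indeed, $\rho$ is
continuous, so we may start from a slightly larger $\mu$ and a slightly smaller
$L$.

\emph{Step 1: The profile.} Fix $0<b<\rho\Delta/5$. Extend the function $\Phi$ of
Proposition~\ref{prop:profile} to $\R$ by its tangent lines at $0$ and $s^\star$.
Then $\Phi'$ is bounded and uniformly continuous, and
$\Phi'^2+L^2s^2\ge2\mu\Phi$ for $s\ge0$. A sufficiently fine mollification of
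$\Phi-3b$ gives a $C^\infty$ function $\varphi$ that is constant on
$[s^\star+1,\infty)$ and satisfies, for $s\ge0$,
\begin{equation}\label{eq:varphi}
 w\triangleq-\varphi'\ge0,\qquad b<\rho\Delta-4b\le\varphi\le\Delta,\qquad
 w^2+L^2s^2\ge2\mu(\varphi+2b).
\end{equation}
In particular, $w(0)>0$.

\emph{Step 2: The construction.} On the cone $z_1>|z_2|$, define
\[
 s=\sqrt{z_1^2-z_2^2},\qquad u(z)=\frac\mu2z_2^2+\varphi(s),\qquad
 \text{so that}\quad
 \nabla u=\Big(-\frac{wz_1}{s},\ \mu z_2+\frac{wz_2}{s}\Big).
\]
Since $z_1\ge s$, we have
\begin{equation}\label{eq:u}
 \|\nabla u\|^2-2\mu u\ge w^2-2\mu\varphi\ge4\mu b-L^2s^2 .
\end{equation}
For a small $\alpha>0$, set $q(z)=Lz_1z_2\Psi(3+\alpha\log\|z\|)$ on $\R^2$. This
function vanishes for $\|z\|\le e^{-2/\alpha}$ and equals $Lz_1z_2$ for
$\|z\|\ge e^{-1/\alpha}$. The first two derivatives of its last factor are
$O(\alpha/\|z\|)$ and $O(\alpha/\|z\|^2)$, so $q$ is $(1+O(\alpha))L$-smooth.

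Let $\chi(t)$ equal $0$ for $t\le-b$, $(t+b)^2/(4b)$ for $|t|\le b$, and $t$ for
$t\ge b$. Then
\begin{equation}\label{eq:chi}
 \chi(t)\ge\max\{t,0\},\qquad 0\le\chi'\le1,\qquad
 \chi'(t)^2(t+2b)\ge\chi(t).
\end{equation}
Define $\bar u=\chi(u-|q|)+|q|$ and $g_\pm=\bar u\pm q$. We have $\bar u\ge u$
and $g_\pm\ge0$. Since $u>b$, we have $\bar u=u$ near every zero of $q$.
Therefore $\bar u$ has a locally Lipschitz gradient on the cone.

Let $\kappa\in(0,1)$ solve $\mu\kappa=L(1-\kappa^2)$, and put
\[
 \mathcal P=\{z:\ \tfrac12e^{-2/\alpha}\le z_1\le X,\ |z_2|\le\kappa z_1\}.
\]
Choose $X\ge1$ so large that $w=0$ on the edge $z_1=X$ and $u-q<-b$ at
$(X,\kappa X)$. The latter is possible because, at that corner,
$u-q=\varphi+\kappa X^2(\mu\kappa/2-L)$ and $\mu\kappa<L$.

\emph{Step 3: Both $g_\pm$ satisfy~\eqref{eq:normal}.} Reflection in the
$z_1$-axis exchanges $g_+$ and $g_-$, so assume $z\in\mathcal P$ and $z_2\ge0$.
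Then $g_-=\chi(u-q)$ and $g_+=g_-+2q$.

First let $\|z\|\ge e^{-1/\alpha}$, so that $\nabla q=L(z_2,z_1)$. Direct
calculation, together with $\mu z_2\le Lz_1$, gives
\begin{equation}\label{eq:key}
 \ip{\nabla u}{\nabla q}=\mu q,\qquad
 \|\nabla q\|^2\ge\max\{L^2s^2,\mu q\}.
\end{equation}
By~\eqref{eq:u} and~\eqref{eq:key},
\[
 \|\nabla(u-q)\|^2-2\mu(u-q)=\|\nabla u\|^2-2\mu u+\|\nabla q\|^2\ge4\mu b .
\]
With~\eqref{eq:chi}, this gives $\|\nabla g_-\|^2\ge2\mu g_-$.
Using~\eqref{eq:key} again,
\[
 \|\nabla g_+\|^2-2\mu g_+
 =\|\nabla g_-\|^2-2\mu g_-
 +4\big(1-\chi'(u-q)\big)\big(\|\nabla q\|^2-\mu q\big)\ge0 .
\]
This proves~\eqref{eq:normal} for $\nu=0$. On the upper edge, the normal
$\nu=(-\kappa,1)$ satisfies
\[
 \ip{\nabla q}{\nu}=\mu\kappa z_1\ge0,\qquad
 \ip{\nabla(u-q)}{\nu}=2\kappa wz_1/s\ge0 .
\]
Adding a nonnegative multiple of $\nu$ therefore cannot shorten $\nabla g_\pm$.
On the right edge, $w=0$, so~\eqref{eq:u} and~\eqref{eq:key} remain true with
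$\nabla$ replaced by $\partial_2$. The same calculation gives
$(\partial_2g_\pm)^2\ge2\mu g_\pm$, which proves~\eqref{eq:normal} for horizontal
$\nu$. At the corner $(X,\kappa X)$, every normal has $\nu_2\ge0$, while
$\partial_2g_-=0$ and $\partial_2g_+=2LX$. Thus~\eqref{eq:normal} holds there too.

Now let $\|z\|<e^{-1/\alpha}$. As $\alpha\to0$, the quantities $s$, $q$, and
$\nabla q$ tend to zero uniformly on this part of $\mathcal P$, and $\nabla u$
stays bounded. For small $\alpha$, we therefore have $g_\pm=u\pm q$,
and~\eqref{eq:u} gives $\|\nabla g_\pm\|^2\ge2\mu g_\pm$. All normals here are
nonnegative combinations of $(-1,0)$ and $(-\kappa,1)$. The inner product of
$\nabla u$ with either vector is at least $\kappa w$, which tends to
$\kappa w(0)>0$. The inner products with $\nabla g_\pm$ are thus positive for
small $\alpha$, and~\eqref{eq:normal} follows.

\emph{Step 4: Extension.} Multiply $\bar u$ by a $C^\infty$ cutoff that is even in
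$z_2$, equals one near $\mathcal P$, and has compact support in the cone. Add
$\frac\Lambda2\dist(\cdot,\mathcal P)^2$, and call the result $\hat f$. For large
$\Lambda$, we have $\hat f\ge\rho\Delta-4b$ everywhere. By
Proposition~\ref{prop:wall}, both $\hat f\pm q$ are nonnegative and satisfy the
PL-condition with a constant arbitrarily close to $\mu$. Their minimum value $0$
is attained at $(X,\mp\kappa X)$. The function $q$ vanishes near
$x^{(0)}=(\frac12e^{-2/\alpha},0)$, and $f_\pm(x^{(0)})\le\Delta$
by~\eqref{eq:varphi}. Since $b$ can be arbitrarily small, the theorem follows.
\end{proof}

In this example, the exact compensation is zero and the model is even in $z_2$.
Compensated gradient steps therefore stay on the $z_1$-axis, where $q=0$. No
choice of line search or exit test for the model-based regime can improve the
factor.

\subsection{Number of function evaluations}

Theorem~\ref{thm:exact} concerns one compensation. A general algorithm may also
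reuse old measurements, probe random directions, or evaluate $f$ far from its
iterate. Let $T(n,\theta,\eps)$ be the least budget of evaluations with which
some randomized algorithm finds $x$ satisfying $f(x)-f^\star\le\eps\Delta$, with
probability at least $2/3$, on every instance of
Assumptions~\ref{as:pl}--\ref{as:oracle}. Queries and output may be arbitrary
measurable functions of the history and a random seed. By rescaling, $T$ depends
on $\mu,L,\Delta$ only through $\theta$, and it is nondecreasing in $\theta$.
Below, $c$ and $C$ denote positive absolute constants that may change from line
to line.

Our lower bounds place small copies of a hard function inside one another.

\begin{definition}
A \emph{block of radius $a\in(0,1)$} is a random $C^1$ function $h$ with a random
center $\omega$ such that $B(\omega,a)\subset B(0,1)$,
\[
 h(x)=\tfrac12\|x\|^2\ \text{ for }\|x\|\ge1,\qquad
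 \nabla h(x)=x-\omega\ \text{ on }B(\omega,a),
\]
and $\omega$ is the only stationary point of $h$. The block is
\emph{$(m,p)$-hidden} if every deterministic procedure that picks $m$ points,
seeing the value of $h$ at each before picking the next, hits $B(\omega,a)$ with
probability at most $p$.
\end{definition}

Take independent copies $(h_k,\omega_k)$, $k=1,\dots,J$. Put $z_0=0$,
$z_k=z_{k-1}+a^{k-1}\omega_k$, and $B_k=B(z_k,a^k)$. These balls are nested.
Define the instance
\begin{equation}\label{eq:nest}
 \hat f(x)=\tfrac12\|x\|^2,\qquad
 r(x)=\sum_{k=1}^Ja^{2(k-1)}(h_k-\hat f)\Big(\frac{x-z_{k-1}}{a^{k-1}}\Big),
 \qquad x^{(0)}=0 .
\end{equation}
The $k$-th summand vanishes outside $B_{k-1}$ and has constant gradient
$z_{k-1}-z_k$ on $B_k$. Hence
\begin{equation}\label{eq:nestgrad}
 \nabla f(x)=
 \begin{cases}
 x,&x\notin B_0,\\
 a^{k-1}\nabla h_k\big((x-z_{k-1})/a^{k-1}\big),&x\in B_{k-1}\setminus B_k,\\
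 x-z_J,&x\in B_J .
 \end{cases}
\end{equation}

\begin{proposition}\label{prop:nest}
Suppose the block is $(m,p)$-hidden with $0<p<1/2$, and $h-\hat f$ is always
$L$-smooth. Then $r$ in~\eqref{eq:nest} is $L$-smooth, and $z_J$ minimizes $f$.
An algorithm with a budget of fewer than $(1-2p)mJ$ evaluations has suboptimality
at least $a^{2J}/2$ with probability at least $1/2$.
\end{proposition}

\begin{proof}
The spheres $\partial B_k$ cut any segment into finitely many pieces. On each
piece, at most one summand has a nonconstant gradient, so $r$ is $L$-smooth. The
function $f$ is coercive, and by~\eqref{eq:nestgrad} its only stationary point is
$z_J$. Hence $z_J$ is its minimizer. For the same reason, its minimum outside
$B_J$ is attained on $\partial B_J$, where $f-f^\star=a^{2J}/2$.

Fix the random seed. List the queries and then the output, and repeat the output
indefinitely. Let $\tau_0=1$, and for $k\ge1$ let $\tau_k\le\infty$ be the index
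of the first point in $B_k$. Call level $k$ \emph{short} if $\tau_{k-1}<\infty$
and $\tau_k<\tau_{k-1}+m$.

Condition on the first $k-1$ blocks. They determine $f$ outside $B_{k-1}$, and
hence they determine $\tau_{k-1}$ and the points up to that index. From then until
$B_k$ is hit, each value of $f$ can be computed from one value of $h_k$. Level $k$
is therefore short with probability at most $p$. By Markov's inequality, at most
$2pJ$ levels are short with probability at least $1/2$. In that event,
$\tau_J\ge1+(1-2p)mJ$, and the output lies outside $B_J$.
\end{proof}

The first block is an affine tilt. It has $n+1$ unknown coefficients, and almost
all of them must be measured.

\begin{proposition}\label{prop:tilt}
Let $\beta,\lambda\in(0,1/4]$. For every $n\ge1$, there is an $(m,\beta)$-hidden
block of radius $a=\beta^3\lambda/14$ with $m\ge(1-\beta)(n+1)$, such that
$\|\omega\|\le\lambda$ and $h-\hat f$ is $C_1\lambda$-smooth. Here $C_1\ge2$ is
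an absolute constant, and we assume $C_1\lambda<1$.
\end{proposition}

\begin{proof}
Draw $(\omega,\omega_0)$ from $\mathcal N(0,\sigma^2I_{n+1})$ with
$\sigma^2=\lambda^2/(2n+2)$, conditioned on having norm at most $\lambda$. Set
\[
 h(x)=\tfrac12\|x\|^2-\psi(2\|x\|)\big(\ip{\omega}{x}+\omega_0\big).
\]
The smoothness bound follows by differentiation. It makes $h$ strongly convex,
and $B(\omega,a)\subset B(0,1/2)$, so $h$ is a block. The conditioning event has
probability at least $1/2$ by Markov's inequality. We may therefore drop the
conditioning at the cost of a factor two in probability.

Let $k=\lceil\beta(n+1)\rceil\le n$ and $m=n+2-k$. For each of the first $m-1$
points $x_i$, reveal $\ip{\omega}{y_i}+\omega_0$, where $y_i=x_i$ if
$\|x_i\|\le1$ and $y_i=0$ otherwise. These answers determine all $m$ points. By
successive Gaussian conditioning, given the answers, $(\omega,\omega_0)$ is a
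known vector plus an isotropic Gaussian of variance $\sigma^2$ on the subspace
$E$ orthogonal to all $(y_i,1)$. We have $\dim E\ge k$.

Every $(v,v_0)\in E$ satisfies $|v_0|=|\ip{v}{y_1}|\le\|v\|$. The event
$\|x_i-\omega\|<a$ thus confines the Gaussian to a set of diameter at most
$2\sqrt2a$, and hence to a ball of radius $3a$. Project onto a $k$-dimensional
subspace of $E$. There the density is at most $(2\pi\sigma^2)^{-k/2}$, and the
unit ball has volume at most $(2\pi e/k)^{k/2}$. The event has probability at most
\[
 \Big(\frac{9ea^2}{k\sigma^2}\Big)^{k/2}
 \le\Big(\frac{7a}{\lambda\sqrt\beta}\Big)^k\le2^{-k}\beta^{5/2}.
\]
There are $m\le k/\beta$ points. After restoring the conditioning, the hitting
probability is at most $2k2^{-k}\beta^{3/2}\le\beta$.
\end{proof}

A larger residual can hide a chain of $D$ directions in each block. The chain
must reveal the next direction only after the current one has been measured
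accurately. We arrange this by switching off its links wherever an underlying
function already has a large gradient.

\begin{proposition}\label{prop:chain}
There is an absolute constant $c_1>0$ with the following property. For every
integer $D$ with $2\le D\le c_1n/\log(2n)$, there is an $(m,1/4)$-hidden block of
radius $1/10$ with $m\ge cnD$, such that $h-\hat f$ is $C$-smooth and
$\|\nabla h\|\ge c/\sqrt D$ outside $B(\omega,1/10)$.
\end{proposition}

\begin{proof}
\emph{Step 1: The construction.} Let $v_1,\dots,v_D$ be a uniformly random
orthonormal family. Write $\xi_j=\ip{v_j}{x}$, and let $\partial_j$ denote the
derivative along $v_j$. Fix a $C^\infty$ function $\phi$ with compact support in
$(-2,3)$ such that $\phi'\ge0$ on $(-\infty,2]$ and $\phi'=3$ on $[-1,2]$. Define
\[
 S=\sum_{j=1}^D\phi(\xi_j)\prod_{i<j}p_i,\qquad p_i=\Psi(\xi_i-2).
\]
The summands have disjoint supports. Since $\psi\ge0$ has a bounded second
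derivative, $(p_i')^2\le C(1-p_i)$. The squared gradient norm of a product
$\prod p_i$, and the squared Frobenius norm of the off-diagonal part of its
Hessian, are therefore at most constant multiples of
\[
 \sum_i(1-p_i)\prod_{l\ne i}p_l\qquad\text{and}\qquad
 \sum_{i<i'}(1-p_i)(1-p_{i'})\prod_{l\ne i,i'}p_l .
\]
These sums are the probabilities of exactly one and exactly two failures in
independent trials, so they are at most one. The diagonal entries of the Hessian
are bounded as well. Hence $|S|,\|\nabla S\|,\|\nabla^2S\|\le C_S$ for an
absolute constant $C_S$.

Put $A=C_S+6$ and define
\begin{gather*}
 V=\tfrac12\|x\|^2-A\sum_j\int_0^{\xi_j}\Psi,\qquad W=\psi(G/M)\,S,\\
 G=\|\nabla V\|^2=\|x\|^2+\sum_j\big(A^2\Psi(\xi_j)^2-2A\xi_j\Psi(\xi_j)\big).
\end{gather*}
The Hessians of $V$ and $G$ are bounded by absolute constants, and
$\|\nabla G\|\le C\sqrt G$. We can thus fix an absolute constant $M\ge A^2$ for
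which $\|\nabla W\|\le C_S+1$ and $\|\nabla^2W\|\le C$. Let
$Q=\frac12\|x\|^2-V+W$. With $\ell=C_2\sqrt D$ for a large absolute constant
$C_2$, set
\[
 \Gamma(y)=\int_0^y2\Psi(t)\min\{t,2\ell\}\,dt,\qquad
 H(x)=\tfrac12\|x\|^2-\psi\Big(\frac{\|x\|}{\ell}\Big)Q(x)
 -\psi\Big(\frac{\|x\|}{5\ell}\Big)\Gamma(\xi_D).
\]
On $B(0,10\ell)$, we have $|Q|\le C\sqrt D\ell$, $\|\nabla Q\|\le C\sqrt D$,
$0\le\Gamma\le40\ell^2$, and $0\le\Gamma'\le4\ell$. Also, $Q$ and $\Gamma$ are
$C$-smooth. By the product rule, $H$ is $C$-smooth and its middle term has
gradient norm at most $C\sqrt D$, with $C$ independent of $C_2$. Moreover,
$H=\frac12\|x\|^2$ for $\|x\|\ge10\ell$, and $\nabla H=x-4\ell v_D$ on
$\mathcal B=B(4\ell v_D,\ell)$.

\emph{Step 2: $\|\nabla H\|\ge1$ outside $\mathcal B$.} If $\|x\|\ge5\ell$, the
radial derivative is at least $\|x\|-4\ell\ge\ell$, because $\Gamma\ge0$ and
$\psi'\le0$.

Suppose $\ell\le\|x\|<5\ell$. The norm $\|x-\Gamma'(\xi_D)v_D\|$ is at least
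$\|x\|-4$ if $\xi_D\le2$. It equals $\|x\|$ if $2\le\xi_D\le2\ell$, and it equals
$\|x-4\ell v_D\|$ if $\xi_D\ge2\ell$. Outside $\mathcal B$, we obtain
$\|\nabla H\|\ge\ell-4-C\sqrt D\ge1$ for large $C_2$.

Suppose $\|x\|<\ell$, so that $H=V-W-\Gamma(\xi_D)$. There are three cases.
\begin{itemize}
\item If $\xi_D\ge2$, then $\partial_DH=-\xi_D-A-\partial_DW\le-1$.
\item If $\xi_D<2$ and $G\ge M$, then $\|\nabla H\|\ge\sqrt M-(C_S+1)-4\ge1$.
\item If $\xi_D<2$ and $G<M$, then $W=S$ near $x$. Let $j$ be the first index
with $\xi_j<4$. If $\xi_j\ge2$, then $\partial_jH\le4-A+C_S\le-1$. If $\xi_j<2$,
then $\partial_jS=\phi'(\xi_j)$, so $\partial_jH\le\xi_j-\phi'(\xi_j)\le-1$.
\end{itemize}
Thus $h(x)=H(10\ell x)/(10\ell)^2$ is a block with center $\frac25v_D$, and it has
the stated smoothness and gradient bounds.

\emph{Step 3: The block is hidden.} We use concentration on the
sphere~\cite[Theorem~5.1.4]{vershynin}: a $1$-Lipschitz function of a uniform
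unit vector in $\R^d$ exceeds its mean by $t$ with probability at most
$2e^{-cdt^2}$.

Put $A_1=A+\sqrt{2M}$, $b=\lfloor n/(8A_1^2)\rfloor$, and $m=(D-1)b$. For small
$c_1$, the hypothesis on $D$ ensures that $D\le n/2$ and $b\ge cn$. Divide the
$m$ points into stages $j=1,\dots,D-1$ of $b$ points each. Regard $H$ as a
function of $\|x\|,\xi_1,\dots,\xi_D$. In a \emph{simulated run}, answer the
queries of stage $j$ with $\xi_{j+1},\dots,\xi_D$ replaced by zero. Let $P_j$ be
the projection onto the orthogonal complement of $v_1,\dots,v_{j-1}$. Call a
point $x$ of stage $j$ \emph{good} if $\|x\|\ge10\ell$, or if
\[
 \text{(i)}\ \ \xi_k\le1\ \text{ for all }k>j
 \qquad\text{and}\qquad
 \text{(ii)}\ \ \xi_j\le\|P_jx\|/A_1 .
\]

A good point lies outside $\mathcal B$, and its simulated answer is correct. The
latter is clear if $\|x\|\ge10\ell$. Otherwise, by (i), the replacement does not
change $V$, $G$, or $\Gamma$. If $G\ge2M$, then $W=0$ before and after the
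replacement. If $G<2M$, the identity $P_j\nabla V=P_jx-A\Psi(\xi_j)v_j$ gives
$\|P_jx\|\le A_1$. Then $\xi_j\le1$ by (ii), so all summands of $S$ after the
$j$-th vanish, and $W$ is again unchanged. It therefore suffices to show that all
points of the simulated run are good with probability at least $3/4$.

The points of stage $j$ are determined by $v_1,\dots,v_j$. Given these vectors,
each later $v_k$ is a uniform unit vector in a space of dimension at least $n/2$.
For a point with $\|x\|<10\ell$, each inequality in (i) thus fails with
probability at most $2e^{-cn/D}$.

For (ii), condition on $v_1,\dots,v_{j-1}$, which determine the earlier stages.
An answer in stage $j$ depends on $v_j$ only through $\ip{v_j}{P_jx}$. Apply the
Gram--Schmidt process to the successive vectors $P_jx$, inserting a new
orthogonal unit vector in the range of $P_j$ whenever there is a linear
dependence. This gives orthonormal vectors $o_1,\dots,o_b$, each determined by
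the inner products of $v_j$ with its predecessors. By rotational invariance and
induction, $(\ip{v_j}{o_i})_{i\le b}$ is distributed as the first $b$ coordinates
of a uniform unit vector in $\R^{n-j+1}$. Its norm has mean at most
$\sqrt{2b/n}\le1/(2A_1)$. Condition (ii) can fail in this stage only if that norm
exceeds $1/A_1$, which has probability at most $2e^{-cn}$.

The total failure probability is at most $2D^2be^{-cn/D}+2De^{-cn}$. This is at
most $1/4$ when $c_1$ is small enough.
\end{proof}

\begin{theorem}\label{thm:eval}
There are absolute constants $c,C>0$ such that the following hold for all
$n\ge1$, $\theta>0$, and $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] Repeating Algorithm~\ref{alg} gives
\[
 T(n,\theta,\eps)\le(n+1)
 \left(\left\lfloor\frac{\log(1/\eps)}{\log(1/\rho)}\right\rfloor+1\right).
\]
\item[(b)] If $\theta\le1$, then for every $\beta\in(0,1/4]$,
\[
 T(n,\theta,\eps)\ge(1-3\beta)(n+1)
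 \left\lceil\frac{\log(c\beta^6/\eps)}{2\log(C/(\beta^3\theta))}\right\rceil .
\]
\item[(c)] If $\theta\le n/\log(2n)$ and $\eps\le c$, then, with absolute implied
constants,
\[
 T(n,\theta,\eps)=
 \Theta\left(n\left\lceil\frac{\log(1/\eps)}{\log(1+1/\theta)}\right\rceil\right).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $k=\lfloor\log(1/\eps)/\log(1/\rho)\rfloor+1$, we have $\rho^k<\eps$.
Choose $\gamma$ with $\bar\rho^k\le\eps$, and apply Theorem~\ref{thm:upper} $k$
times.

(b) Use the block of Proposition~\ref{prop:tilt} with $\lambda=\theta/(2C_1)$
in~\eqref{eq:nest}. The residual is $(\theta/2)$-smooth. Hence $f$ is
$\frac12$-strongly convex, which gives the PL-condition with $\mu=1/2$. Since $f$
is $\frac32$-smooth and $\|z_J\|\le2\lambda$, we may take $\Delta=3\lambda^2$. Let
\[
 J=\left\lceil\frac{\log(\beta^6/(1176\eps))}{2\log(1/a)}\right\rceil,
 \qquad \frac1a=\frac{28C_1}{\beta^3\theta}.
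\]
There is nothing to prove if $J\le0$. Otherwise,
$a^{2J}/(2\Delta)=a^{2(J-1)}\beta^6/1176>\eps$. By Proposition~\ref{prop:nest}
and averaging, an algorithm with fewer than $(1-2\beta)mJ$ evaluations fails with
probability at least $1/2$ on some fixed instance. The claim follows because
$(1-2\beta)m\ge(1-3\beta)(n+1)$.

(c) By~\eqref{eq:bounds},
$\log(1/\rho)\ge2\log(1+1/(2\theta))\ge\log(1+1/\theta)$, so (a) gives the upper
bound. For $\theta\le1$, the lower bound follows from (b) with $\beta=1/4$.
Monotonicity in $\theta$ extends it to all $\theta$ below any fixed absolute
constant.

For larger $\theta$, use the block of Proposition~\ref{prop:chain} with
$D=\lfloor c_2\theta\rfloor\ge2$, where $c_2\le c_1$. On $B_{k-1}$, we have
$\|x-z_J\|\le2a^{k-1}$, and outside $B_0$ we have $\|x-z_J\|\le2\|x\|$.
Thus~\eqref{eq:nestgrad} and the smoothness of $f$ give
\[
 \|\nabla f(x)\|\ge\frac{c}{\sqrt D}\|x-z_J\|,\qquad
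 f(x)-f^\star\le C\|x-z_J\|^2\qquad\text{for all }x .
\]
The assumptions therefore hold with $\mu=c/D$, $L=C$, and $\Delta=C$. For a small
absolute constant $c_2$, we have $L/\mu\le\theta$. Since $a=1/10$ and $\eps$ is
small, there is an integer $J\ge c\log(1/\eps)$ with $a^{2J}/2>\eps\Delta$.
Proposition~\ref{prop:nest} gives $T\ge mJ/2\ge cn\theta\log(1/\eps)$, as
required.
\end{proof}

Part (c) covers every $\theta\le1$ in every dimension, and it covers every fixed
$\theta$ once $n$ is large. Parts (a) and (b) say more about small modeling
errors. Suppose $\theta\to0$ and $\log(1/\eps)/\log(1/\theta)\to\infty$. Using
$\rho\le\theta^2$ in (a) and taking $\beta$ arbitrarily small in (b) gives,
uniformly in $n$,
\[
 T(n,\theta,\eps)=(1+o(1))\,\frac{(n+1)\log(1/\eps)}{2\log(\mu/L_r)} .
\]
The two bounds can even coincide. Fix $n$ and a noninteger $k>0$, and choose
$\beta\le1/4$ with $3\beta(n+1)\lceil k\rceil<1$. Since $T$ is an integer,
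\[
 T(n,\theta,\theta^{2k})=(n+1)\lceil k\rceil
 \qquad\text{for all sufficiently small }\theta .
\]
In this case, no algorithm saves a single evaluation over repeating
Algorithm~\ref{alg}.

\section{Numerical comparison}

Evaluating the integral in~\eqref{eq:rho} gives $\rho(1/2)=e^{-2}$ and
\[
 \log\frac1\rho=
 \frac{2\operatorname{arcosh}(1/(2\theta))}{\sqrt{1-4\theta^2}}
 \quad(\theta<\tfrac12),\qquad
 \log\frac1\rho=\frac{2\arccos(1/(2\theta))}{\sqrt{4\theta^2-1}}
 \quad(\theta>\tfrac12).
\]
Thus $\rho\sim\theta^2$ as $\theta\to0$, and $\log(1/\rho)\sim\pi/(2\theta)$ as
$\theta\to\infty$. The table compares the worst-case factors per gradient of the
residual. Its entries are values of the formulas, not results of simulations.

\begin{center}
\begin{tabular}{l|cccc}
$\theta=L_r/\mu$ & $0.1$ & $0.5$ & $1$ & $10$\\ \hline
Proximal gradient with step $1/L_r$~\cite{exactprox}
 & $0.0278$ & $0.250$ & $0.444$ & $0.907$\\
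Optimal factor $\rho(\theta)$ & $0.0093$ & $0.135$ & $0.298$ & $0.859$
\end{tabular}
\end{center}

\section{Conclusion}

The best reduction that one gradient compensation can guarantee under the
PL-condition is $\rho(L_r/\mu)$ in every dimension $n\ge2$. Following the
compensated gradient for a prescribed distance comes arbitrarily close to this
factor. Repeating the cycle uses the optimal order of function evaluations
whenever $L_r/\mu\le n/\log(2n)$, and it has the optimal leading constant as
$L_r/\mu\to0$. We have not determined the exact long-run rate, at fixed
$L_r/\mu$, of methods that remember several compensations, nor the complexity
when $L_r/\mu$ is much larger than $n/\log(2n)$.

\begin{thebibliography}{99}
\small
\bibitem{abbeel} P.~Abbeel, M.~Quigley, and A.~Y. Ng. Using inaccurate models in
reinforcement learning. In \emph{ICML}, 2006.
\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds
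for finding stationary points~I. \emph{Mathematical Programming}, 184:71--120,
2020.
\bibitem{aux} E.~M. Chayti and S.~P. Karimireddy. Optimization with access to
auxiliary information. arXiv:2206.00395, 2022.
\bibitem{piso} E.~M. Chayti, A.~Mirrokni, and M.~Jaggi. Partially informed
stochastic optimization via zeroth-order residual tracking. arXiv:2610.13871,
2026.
\bibitem{dorn} Y.~Dorn, D.~Dvinskikh, T.~Loginov, O.~Osmanov, A.~Shestakov,
N.~Tupitsa, and A.~Gasnikov. Lower bounds for gradient-free convex optimization
and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
\bibitem{exactprox} Exact worst-case rates for (proximal) gradient descent under
a Polyak--{\L}ojasiewicz inequality. Preprint, arXiv:2612.26582, 2026.
\bibitem{karimi} H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of
gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz
condition. In \emph{ECML PKDD}, 2016.
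\bibitem{kong} Q.~Kong, R.~Jiang, and Y.~He. Linear convergence of the proximal
gradient method for composite optimization under the Polyak--{\L}ojasiewicz
inequality and its variant. arXiv:2411.11628, 2024.
\bibitem{lihan} Y.~Li and S.~Han. Accelerating model-free policy optimization
using model-based gradient: A composite optimization perspective. In
\emph{L4DC}, PMLR 168:304--315, 2022.
\bibitem{mairal} J.~Mairal. Optimization with first-order surrogate functions.
In \emph{ICML}, 2013.
\bibitem{alldim} Optimal oracle complexity across all dimensions with quadratic
work per iteration. Preprint, arXiv:2612.37288, 2026.
\bibitem{qu} G.~Qu, C.~Yu, S.~Low, and A.~Wierman. Combining model-based and
model-free methods for nonlinear control: A provably convergent policy gradient
approach. Preprint, 2020.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.
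\bibitem{proxy} B.~Woodworth, K.~Mishchenko, and F.~Bach. Two losses are better
than one: Faster optimization using a cheaper proxy. arXiv:2302.03542, 2023.
\bibitem{wu} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and
Z.~Lin. Near-optimal exact-value zeroth-order complexity for smooth strongly
convex optimization. arXiv:2609.18728, 2026.
\bibitem{xia} Y.~Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order
nonconvex optimization. arXiv:2610.19652, 2026.
\bibitem{yue} P.~Yue, C.~Fang, and Z.~Lin. On the lower bound of minimizing
Polyak--{\L}ojasiewicz functions. In \emph{COLT}, 2023.
\end{thebibliography}

\end{document}
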